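# Exact truthfulness without welfare loss on the minimum extra budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanisms computed on discretized type domains are usually truthful only up to an error $\varepsilon$. We determine the extra budget needed to make them exactly truthful without giving up social welfare. Suppose that each agent has at most $d$ types, and that its valuation depends linearly or smoothly on $k$ bounded real parameters. The worst-case cost per agent is then $\Theta(\min\{d\varepsilon,\rho_k(\varepsilon)\})$, where $\rho_k(\varepsilon)$ has order $\sqrt\varepsilon$ for $k=1$, order $1/\log^2(1/\varepsilon)$ for $k=2$, and order $1$ for $k\ge3$. This holds in dominant strategies for socially efficient mechanisms, on finite or infinite domains. It also holds in Bayesian incentives for arbitrary mechanisms, under independent finite priors. As a consequence, finite samples of a continuous domain suffice to approach the minimum budget of an efficient, truthful and individually rational mechanism, at a rate uniform over domains, if and only if $k\le2$.

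## 1 Introduction

A broker who wants strategic agents to reach the best social decision may have to pay them. Kinoshita, Osogami and Miyaguchi [10] ask for the least budget that secures social efficiency (SE), dominant-strategy incentive compatibility (DSIC) and individual rationality (IR). They compute it by shortest paths when the type domains are finite and known, and they leave continuous and unknown domains open.

The natural approach is to solve a discretized problem and round the reports. The resulting mechanism is truthful only up to some $\varepsilon$, so it has to be repaired without harming welfare. The best guarantee we know for such a repair is due to Conitzer, Feng, Parkes and Sodomka [6], and it costs $d\varepsilon$ for an agent with $d$ types. This is of no use for discretization, since an $\varepsilon$-grid on $k$ parameters has about $\varepsilon^{-k}$ types.

We determine the cost of the repair in terms of $d$, $k$ and $\varepsilon$ together. For $0<\varepsilon\le1/2$, put

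$$
\rho_1(\varepsilon)=\sqrt\varepsilon,\qquad \rho_2(\varepsilon)=\frac1{\ln^2(e/\varepsilon)},\qquad \rho_k(\varepsilon)=1\quad(k\ge3).
$$

On normalized $k$-parameter domains (Definition 3), we give a repair that costs $O(\min\{d\varepsilon,\rho_k(\varepsilon)\})$ per agent. In dominant strategies it keeps any implementable option rule, and the bound holds at every profile. Under independent finite priors it applies to any approximately Bayesian incentive compatible mechanism and does not lower expected welfare. No repair has a better worst-case order in either setting.

Thus, for additive bidders with independent finite priors, the revenue lost in a welfare-preserving repair vanishes uniformly when one or two items are sold. It need not vanish when three are sold. The main step is a sharp planar packing inequality: $n$ points with $|z_i-z_j|^2\ge|i-j|$ have diameter $\Omega(\sqrt n\log n)$.

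Section 3 defines the model, and Section 4 measures payments against a truthful reference. Section 5 presents the repair, with its correctness, budget, optimality and running time. Section 6 applies it to continuous domains.

## 2 Related work

**Minimizing the budget under social efficiency.** Kos and Messner [11] characterize extremal truthful payments on arbitrary type spaces. Kinoshita et al. [10] give an algorithm for finite domains, and Prasad, Balcan and Sandholm [14] treat general domains with finitely many options. Revenue equivalence [5] and its quantitative analogue in optimal transport [8] concern how far apart two exact solutions of the incentive constraints can be. We ask how far an approximate solution can be from every exact one, and we assume no connectedness.

**From approximate to exact truthfulness.** Matching types to surrogates preserves welfare [3, 9], but does not by itself control revenue. Discounting the prices controls revenue, but may lose welfare [4, 7, 15]. The closest work to ours is [6], which preserves welfare at a revenue loss of $\varepsilon\sum_i|\mathcal V_i|$ and proves this order tight when the number of parameters is unrestricted. Our Bayesian repair uses the matching of [3, 9] with different payments. It recovers the bound of [6] and adds a bound independent of the number of types.

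**Critical values.** The break between two and three parameters parallels Sard's theorem. A planar function with Lipschitz gradient has a null set of critical values [2], whereas Whitney-type examples [16] exist in dimension three. At this borderline smoothness, Yomdin's estimate [17] allows $O(1/\varepsilon)$ critical values that are $\varepsilon$ apart, which would give no vanishing cost here. Lemma 4 supplies the missing factor $\log^2(1/\varepsilon)$; we know of no earlier source for it. We also use Minty's change of variables [12] and the standard device of collapsing a small set of values by a Lipschitz map. Our lower bound spreads out Peano's curve [13], in the manner of [1, 16].

## 3 Model

We follow the notation of [10], but allow infinite domains. Norms are Euclidean, $|U|$ denotes Lebesgue measure for $U\subseteq\mathbb R$, and implied constants depend only on $k$.

**Definition 1 (Environment and mechanism).** An *environment* consists of a finite set $\mathcal N$ of agents, a set $\mathcal X$ of options, and type domains $\mathcal V_i\subseteq\mathbb R^{\mathcal X}$ with product $\mathcal V$. A *mechanism* consists of an option rule $\phi:\mathcal V\to\mathcal X$ and payments $\tau_i:\mathcal V\to\mathbb R$ from the broker to the agents. The utilities, the welfare and the budget are

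$$
u_i(v)=v_i(\phi(v))+\tau_i(v),\qquad S(v)=\sum_i v_i(\phi(v)),\qquad B(v)=\sum_i\tau_i(v)=\sum_i u_i(v)-S(v).
$$

Revenue is $-B$.

**Definition 2 (Requirements).** A mechanism is *SE* if $\phi$ always maximizes welfare, and *IR* if utilities are always non-negative. It is *$\varepsilon$-DSIC* if no agent can gain more than $\varepsilon$ by misreporting, whatever the others report. It is *DSIC* if this holds with $\varepsilon=0$, and *justified* if it is SE, DSIC and IR. An option rule is *implementable* if some payments make it DSIC.

In the *Bayesian setting*, the domains are finite, types are drawn independently from priors $\mu_i$ with full support, and $\phi(v)$ may be a finitely supported lottery. The notions *$\varepsilon$-BIC*, *BIC* and *interim IR* are defined in the same way, in expectation over the lottery and the truthful reports of the others.

Every SE rule is implementable by Vickrey–Clarke–Groves (VCG) payments.

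**Definition 3 ($k$-parameter domain).** A domain is *$k$-parameter* if it equals $\{v_\theta:\theta\in\Theta\}$ for some $\Theta\subseteq[0,1]^k$, and there are vectors $g(\theta,X)\in[-1,1]^k$ such that

$$
\big|v_{\theta'}(X)-v_\theta(X)-\langle\theta'-\theta,g(\theta,X)\rangle\big|\le\tfrac12|\theta'-\theta|^2\qquad\forall\theta,\theta'\in\Theta,\ \forall X\in\mathcal X. \tag{1}
$$

The sets $\Theta$ and $\mathcal X$ are otherwise arbitrary. The definition covers *linear* domains, where $v_\theta(X)=v^0(X)+\langle\theta,g(X)\rangle$, such as additive values for $k$ items. After rescaling, it covers any subset of a family whose first two derivatives in $\theta$ are uniformly bounded on a cube. Inequality (1) extends to lotteries by averaging $g$.

## 4 Payments relative to a truthful reference

Fix an agent $i$ and write $V=\mathcal V_i$. In this section, $v$ and $w$ denote types of that agent. In each setting we define an outcome $x_w$, a payment $\tau(w)$, a reference payment $q(w)$, and a set of matched pairs $\Gamma\subseteq V\times V$.

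* **Dominant strategies.** Let $\phi$ be implementable, and fix $v_{-i}$. Then $x_w$ and $\tau(w)$ are the option and payment at the report $w$. Let $q$ be any DSIC payment for $\phi$, and let $\Gamma=\{(v,v):v\in V\}$. If $\phi$ is SE, we take the VCG payment $q(w)=\sum_{j\ne i}v_j(x_w)$.

* **Bayesian.** Let $x_w$ and $\tau(w)$ be the lottery and expected payment at the report $w$, averaged over the other agents. Among distributions $\gamma$ on $V\times V$ with both marginals $\mu_i$, choose one that maximizes $\sum_{v,w}\gamma(v,w)v(x_w)$, and let $\Gamma$ be its support. Linear programming duality gives numbers $q(w)$ such that $w$ maximizes $v(x_{w'})+q(w')$ over $w'$ whenever $(v,w)\in\Gamma$.

In both settings, put

$$
W(v)=\max_{w}\{v(x_w)+q(w)\},\qquad D(v,w)=W(v)-v(x_w)-q(w),\qquad f(w)=q(w)-\tau(w).
$$

Then $D\ge0$ everywhere and $D=0$ on $\Gamma$. We call $f$ the *saving*. A type $v$ that is treated as $w$ has utility

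$$
v(x_w)+\tau(w)=W(v)-D(v,w)-f(w). \tag{2}
$$

Assume from now on that the mechanism is $\varepsilon$-DSIC or $\varepsilon$-BIC, according to the setting. Define

$$
U=\bigcup_{v\in V}\big(f(v)-\varepsilon,\ f(v)\big].
$$

This set is measurable, being a union of non-degenerate intervals.

**Lemma 1.**

(a) $f(v)-f(w)\le D(v,w)+\varepsilon$ for all $v,w\in V$.

(b) For each $t\in f(V)$, some $(v,w)\in\Gamma$ has $f(w)\le t\le f(v)$.

(c) If $(v,w)\in\Gamma$, then $f(w)\ge f(v)-\varepsilon$ and $(f(v)-\varepsilon,f(w))\subseteq U$.

*Proof.* By (2), approximate truthfulness says that $f(v)-f(w)\le D(v,w)-D(v,v)+\varepsilon$. This gives (a). Parts (b) and (c) are immediate when $\Gamma$ is the diagonal, so consider the Bayesian setting.

If (b) failed, every pair starting in $\{f\ge t\}$ would end in $\{f>t\}$. This is impossible, because the marginals of $\gamma$ agree and the second set has strictly smaller mass.

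The first claim of (c) follows from (a). For the second, it suffices to treat $f(v)<t<f(w)$. The pair $(v,w)$ carries positive mass into $\{f\ge t\}$, so some pair $(v',w')\in\Gamma$ carries mass out of it. By (a), $f(v')-\varepsilon\le f(w')<t\le f(v')$, and hence $t\in U$. ∎

**Lemma 2.** If $V$ is $k$-parameter, there is a map $z:f(V)\to[-\frac12,\frac32]^k$ such that

$$
|t-t'|\le|z(t)-z(t')|^2+\varepsilon\qquad\forall t,t'\in f(V).
$$

*Proof.* For each $t$, choose a pair $(v_\theta,w)$ as in Lemma 1(b), and set $z(t)=\theta+\frac12g(\theta,x_w)$. Let $t>t'$ have the pairs $(v,w)$ and $(v',w')$. Write $\Delta\theta$ and $\Delta g$ for the differences of the corresponding vectors. Lemma 1(a) and (1) give

$$
\begin{aligned}
t-t'-\varepsilon&\le f(v)-f(w')-\varepsilon\le D(v,w')+D(v',w)\\
&=(v-v')(x_w)-(v-v')(x_{w'})\\
&\le\langle\Delta\theta,\Delta g\rangle+|\Delta\theta|^2\le\big|\Delta\theta+\tfrac12\Delta g\big|^2. \qquad∎
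\end{aligned}
$$

In particular, $U$ is bounded on every $k$-parameter domain.

## 5 Proposed mechanism

The repair adds a bonus to the original payment. The bonus is the length of the part of $U$ that lies below the saving.

> **Algorithm 1 (Repair).**
>
> 1. For each agent $i$, form $f$ and $U$ as in Section 4, and set $b_i(w)=|U\cap(-\infty,f(w))|$.
> 2. Given the report $v_i$, choose a surrogate $w_i$. In dominant strategies, take $w_i=v_i$. In the Bayesian setting, draw $w_i$ from $\gamma(\cdot\mid v_i)$, independently across agents.
> 3. Run the original mechanism on the surrogates, and pay each agent $i$ an additional $b_i(w_i)$.

In dominant strategies, the function $b_i$ depends on $v_{-i}$.

### 5.1 Correctness

**Lemma 3.** If $(v,w)\in\Gamma$, then $w$ maximizes $v(x_{w'})+\tau(w')+b_i(w')$ over $w'\in V$.

*Proof.* Let $\psi(t)=t-|U\cap(-\infty,t)|$. This function is non-decreasing and $1$-Lipschitz, and the saving after the bonus is $\psi\circ f$. By Lemma 1(c), $\psi(f(w))=\psi(f(v)-\varepsilon)$. Lemma 1(a) therefore gives

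$$
\psi(f(w))-\psi(f(w'))\le\max\{0,\ f(v)-\varepsilon-f(w')\}\le D(v,w').
$$

Since $D(v,w)=0$, the claim follows from (2). ∎

### 5.2 Budget

Every bonus is at most $|U|$. For two parameters, we bound $|U|$ through the following inequality.

**Lemma 4 (Planar packing).** If $z_1,\dots,z_n\in\mathbb R^2$ satisfy $|z_i-z_j|^2\ge|i-j|$ for all $i,j$, then

$$
1+\operatorname{diam}\{z_1,\dots,z_n\}\ \ge\ \frac{\sqrt n\,(2+\ln n)}{2016}.
$$

*Proof.* Put $c=1/2016$ and $\ell(x)=2+\ln x$. The ratio $\ell(x)/\sqrt x$ is non-increasing for $x\ge1$. We use induction on $n$, the case $n=1$ being clear. Every subsequence satisfies the hypothesis after renumbering, so the conclusion holds for all non-empty proper subsets.

Let $h(y)=\min_i|y-z_i|$. Fix an integer $r\ge1$ with $r^2<n$, and put

$$
I(r)=\int_{\{h\le r\}}h(y)\,dy.
$$

We bound $I(r)$ from below by estimating the perimeter of a random partition in two ways.

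*The partition.* Choose $s$ uniformly in $[r/2,r]$. Independently, cut the indices into consecutive blocks of length $r^2$, with a uniformly random integer offset. The truncated Voronoi cell

$$
C_i=\{y:|y-z_i|=h(y)\le s\}
$$

is compact and convex. It contains the disc of radius $1/2$ about $z_i$, because the points are at least $1$ apart. For each block, take the union of its cells, and call the connected components of these unions *pieces*. Let $L$ be the sum of the boundary lengths of all pieces.

*Lower bound on $L$.* Suppose that a piece consists of $m$ cells, so $m\le r^2<n$. Its boundary length is at least its diameter, by projection onto a line. Its diameter is at least $1$ plus the diameter of its $m$ centres. By induction, its boundary length is therefore at least $c\sqrt m\,\ell(m)\ge cm\,\ell(r^2)/r$. Summing over the pieces gives

$$
L\ge cn\,\ell(r^2)/r. \tag{3}
$$

*Upper bound on $\mathbb E L$.* For $i\ne j$, let

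$$
e_{ij}=\{y:|y-z_i|=|y-z_j|=h(y)\le r\}.
$$

This is a segment, possibly degenerate or empty; denote its length by $\lambda_{ij}$. A boundary point of a piece either lies on $\{h=s\}$ or also belongs to a cell of another block. Distinct cells share only finitely many points of $\{h=s\}$. Hence

$$
L\le\operatorname{length}\{h=s\}+\sum_{(i,j)\text{ in different blocks}}\lambda_{ij},
$$

where the sum is over ordered pairs.

By polar coordinates in each Voronoi cell, the first term has expectation

$$
\frac2r\operatorname{area}\{r/2\le h\le r\}\le\frac{4I(r)}{r^2}.
$$

For the second term, let $T_{ij}$ be the triangle with apex $z_i$ and base $e_{ij}$. These triangles lie in $\{h\le r\}$ and have disjoint interiors. The height of $T_{ij}$ is $H=|z_i-z_j|/2$, and $h(y)=|y-z_i|$ on it. Slicing parallel to the base gives

$$
\int_{T_{ij}}h\ \ge\ \int_0^H t\cdot\frac{\lambda_{ij}t}{H}\,dt=\frac{\lambda_{ij}|z_i-z_j|^2}{12}.
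$$

The indices $i$ and $j$ fall in different blocks with probability at most $|i-j|/r^2\le|z_i-z_j|^2/r^2$. The second term thus has expectation at most $12I(r)/r^2$. Together with (3), this yields

$$
cn\,\ell(r^2)\le16\,I(r)/r. \tag{4}
$$

*Summing over scales.* Choose $J\ge0$ with $4^J<n\le4^{J+1}$, and let $R$ be the diameter of the points. Since $R\ge\sqrt{n-1}\ge2^J$, the set $\{h\le2^J\}$ has area at most $9R^2$. At every point, $\sum_{j:\,2^j\ge h}h/2^j\le2$. Summing (4) over $r=1,2,4,\dots,2^J$ therefore gives

$$
cn\,(J+1)(2+J\ln2)\le288R^2.
$$

Finally, $\ell(n)\le2+(J+1)\ln4$, which is at most both $\frac72(J+1)$ and $2(2+J\ln2)$. Hence $R^2\ge cn\,\ell(n)^2/2016=c^2n\,\ell(n)^2$. ∎

**Lemma 5.** On a $k$-parameter domain with $d\le\infty$ types, $|U|\le\min\{d\varepsilon,\ C_k\rho_k(\varepsilon)\}$, where $C_k$ depends only on $k$.

*Proof.* The bound $d\varepsilon$ is immediate. Let $t_1<\dots<t_n$ be values of $f$ that are at least $2\varepsilon$ apart. By Lemma 2, the points $z_j=z(t_j)/\sqrt\varepsilon$ satisfy $|z_i-z_j|^2\ge|i-j|$, and their diameter is at most $2\sqrt{k/\varepsilon}$.

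* If $k=1$, the points are $1$-separated on a line, so $n\le1+2/\sqrt\varepsilon$.
* If $k=2$, Lemma 4 gives $n(2+\ln n)^2=O(1/\varepsilon)$. Either $n\le\varepsilon^{-1/2}$, or $2+\ln n\ge\frac12\ln(e/\varepsilon)$.
* If $k\ge3$, comparing $z_1$ with $z_n$ gives $n\le1+4k/\varepsilon$.

In each case $n\varepsilon=O(\rho_k(\varepsilon))$. Take $n$ as large as possible. Every value of $f$ is then within $2\varepsilon$ of some $t_j$, so $|U|\le5n\varepsilon$. ∎

Write $\beta_i=\min\{d_i\varepsilon,\ C_k\rho_k(\varepsilon)\}$, where $d_i\le\infty$ is the number of types of agent $i$.

**Theorem 1 (Dominant strategies).** Let the domains be $k$-parameter, and let $(\phi,\tau)$ be $\varepsilon$-DSIC with $\phi$ implementable. Algorithm 1 yields a DSIC mechanism $(\phi,\tau')$ such that

$$
\tau_i(v)\le\tau'_i(v)\le\tau_i(v)+\beta_i\qquad\forall i\in\mathcal N,\ \forall v\in\mathcal V.
$$

In particular, if $(\phi,\tau)$ is SE and IR, then $(\phi,\tau')$ is justified.

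*Proof.* Apply Lemmas 3 and 5 for each $i$ and $v_{-i}$. ∎

**Theorem 2 (Bayesian incentives).** In the Bayesian setting with $k$-parameter domains, Algorithm 1 turns any $\varepsilon$-BIC mechanism into a BIC mechanism. The distribution of the selected option is unchanged. Expected welfare does not decrease, and no type's interim utility decreases, so interim IR is preserved. The expected budget grows by at most $\sum_i\beta_i$.

*Proof.* Under truthful reports, the surrogates are independent with distributions $\mu_i$. The option and the original payments therefore have their original distribution. Also, an agent of type $v$ with surrogate $w$ has expected utility $v(x_w)+\tau(w)+b_i(w)$.

By Lemma 3, a truthful report produces only surrogates that maximize this expression. This proves BIC. The maximum is at least the value at $w=v$, which is at least the original interim utility.

Agent $i$'s expected value is $\sum\gamma(v,w)v(x_w)$. It is at least its original value, because the diagonal distribution was a candidate for $\gamma$. Lemma 5 bounds the bonuses. ∎

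### 5.3 Optimality

For the lower bound, we construct a path along which an approximate saving grows much faster than an exact one can.

**Lemma 6.** Let $k\in\{1,2,3\}$ and $n=3^{kJ}\ge9$ for an integer $J$. There are absolute constants $c_0,C_0>0$ such that the following holds whenever $n\varepsilon\le c_0\rho_k(\varepsilon)$. There are a set $\Theta=\{\theta_0,\dots,\theta_N\}\subset[0,1]^k$ of at most $C_0n$ points, with $\theta_0=0$, and a function $f\ge-\varepsilon$ on $\Theta$, such that

$$
f(\theta_0)=-\varepsilon,\qquad f(\theta_N)=(n-2)\varepsilon,\qquad |f(\theta)-f(\theta')|\le\tfrac12|\theta-\theta'|^2+\varepsilon, \tag{5}
$$

$$
\sum_{m<N}|\theta_{m+1}-\theta_m|^2\le n\varepsilon/8. \tag{6}
$$

*Proof.* *The grid.* Let $A_0=\{0\}$. Form $A_j\subset\mathbb R$, starting at $0$, from three consecutive translates of $A_{j-1}$ separated by two gaps of length $g_j=\sqrt{2\varepsilon\,3^{kj}}$. Call these gaps of *height* $j$. Points of $A_J$ are named, from left to right, by strings of $J$ ternary digits. We have

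$$
\operatorname{diam}A_J=2\sum_{j=1}^J3^{J-j}g_j=2\sqrt{2n\varepsilon}\,\sum_{m=0}^{J-1}3^{m(1-k/2)}.
$$

Its square is $O(n^2\varepsilon)$, $O(n\varepsilon\ln^2n)$ and $O(n\varepsilon)$ for $k=1,2,3$, respectively. Thus $A_J\subset[0,1]$ if $c_0$ is small enough.

*Peano's order.* Write $t\in\{0,\dots,n-1\}$ with $kJ$ ternary digits, most significant first, and deal the digits cyclically to the $k$ coordinates. Replace a digit $\sigma$ by $2-\sigma$ if the earlier digits dealt to the other coordinates have an odd sum. The resulting strings name a point $p_t\in A_J^k$, and $p_0=0$. The first $k$ positions have height $J$, the next $k$ have height $J-1$, and so on.

If $t$ and $t'$ first differ at a position of height $j$, then $|t-t'|<3^{kj}$. In the coordinate of that position, a gap of height $j$ separates $p_t$ from $p_{t'}$. Hence

$$
\varepsilon|t-t'|\le\tfrac12|p_t-p_{t'}|^2. \tag{7}
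$$

Passing from $t$ to $t+1$ changes a final string $\sigma2\cdots2$ into $(\sigma+1)0\cdots0$. In each coordinate other than that of $\sigma$, the change of parity cancels the change from $2$ to $0$. In the coordinate of $\sigma$, the point moves from one end of a gap to the other. So $[p_t,p_{t+1}]$ is an axis-parallel edge across a single gap. There are $(3^k-1)3^{k(J-j)}$ such edges of height $j$.

*The types.* Divide each edge of height $j$ into $16\cdot3^k2^j$ equal parts. Let $\Theta$ consist of all endpoints of these parts, in their order along the path. It has at most $1+32\cdot9^kn$ points. The edges of height $j$ contribute at most $2^{-j}n\varepsilon/8$ to the sum in (6), which proves (6).

Set $f=(t-1)\varepsilon$ on $[p_t,p_{t+1})$, and $f(p_{n-1})=(n-2)\varepsilon$. To prove the inequality in (5), we slide $\theta$ and $\theta'$ to endpoints of their edges without increasing their distance. Suppose that coordinate $r$ of $\theta$ lies strictly inside a gap.

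* If coordinate $r$ of $\theta'$ is not strictly inside that gap, slide $\theta$ toward it, to the end of the gap.
* Otherwise both edges cross the same gap in the same coordinate. Slide both points to its left end.

Then slide $\theta'$ in the same way, if necessary. Each index either stays fixed or increases by one, so their difference changes by at most one. Now (7) gives (5). ∎

**Theorem 3 (Matching lower bound).** There is an absolute constant $c>0$ with the following property. For every $k\ge1$, $2\le d\le\infty$ and $0<\varepsilon\le1/2$, there are a two-agent environment with finite $k$-parameter domains of at most $d$ types, independent priors, and an SE, IR, $\varepsilon$-DSIC mechanism $\mathcal M$, such that:

(a) at some profile, every justified mechanism needs at least $c\min\{d\varepsilon,\rho_k(\varepsilon)\}$ more budget than $\mathcal M$;

(b) every BIC and interim IR mechanism whose expected welfare is within $c\varepsilon$ of that of $\mathcal M$ needs at least that much more expected budget.

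*Proof.* By padding with zero coordinates, we may assume $k\le3$. Let $\mathcal X=[0,1]^k$. A buyer has value $\langle\theta,x\rangle$, and a supplier has the single type $-|x|^2/2$. The unique efficient option is $x=\theta$, with welfare $W(\theta)=|\theta|^2/2$.

Choose the largest $n=3^{kJ}\ge9$ with $C_0n\le d$ and $n\varepsilon\le c_0\rho_k(\varepsilon)$. The case where none exists is treated last. Then $n\varepsilon=\Omega(\min\{d\varepsilon,\rho_k(\varepsilon)\})$. Take $\Theta$ and $f$ from Lemma 6. The prior puts mass $9/10$ on $\theta_N$ and spreads the remaining $1/10$ uniformly over $\Theta$.

Let $\mathcal M$ select $x=\theta$, reimburse the supplier's cost, and charge the buyer $W(\theta)+f(\theta)$. A buyer of type $\theta$ who reports $\theta'$ obtains

$$
W(\theta)-\tfrac12|\theta-\theta'|^2-f(\theta').
$$

By (5), $\mathcal M$ is $\varepsilon$-DSIC. Taking $\theta'=0$ in (5) gives $f\le W$, so it is IR. Its budget is $-f$, which equals $-(n-2)\varepsilon$ at $\theta_N$ and has expectation at most $-n\varepsilon/2$.

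Now take any BIC and interim IR mechanism. Let $u(\theta)$ be the buyer's expected utility, and let $\theta+\xi(\theta)$ be the mean of the selected option. With $\Delta_m=\theta_{m+1}-\theta_m$, truthfulness gives

$$
\begin{aligned}
u(\theta_{m+1})-u(\theta_m)&\ge\langle\Delta_m,\theta_m+\xi(\theta_m)\rangle\\
&\ge W(\theta_{m+1})-W(\theta_m)-|\Delta_m|^2-\tfrac12|\xi(\theta_m)|^2.
\end{aligned}
$$

Since $u(0)\ge0$, summation and (6) yield

$$
u(\theta)\ge W(\theta)-\frac{n\varepsilon}8-\frac12\sum_{\theta'\in\Theta}|\xi(\theta')|^2\qquad\forall\theta\in\Theta. \tag{8}
$$

A justified mechanism has $\xi=0$. Its budget is the sum of utilities minus welfare, so it is at least $-n\varepsilon/8$ everywhere. This proves (a).

In (b), the expected welfare loss is at least $\mathbb E|\xi|^2/2$, and each type has probability at least $1/(10C_0n)$. For small $c$, the last term of (8) therefore has magnitude at most $n\varepsilon/8$. The expected budget is at least $\mathbb E[u-W]\ge-n\varepsilon/4$, which proves (b).

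If no $n$ exists, then $\min\{d\varepsilon,\rho_k(\varepsilon)\}=O(\varepsilon)$. Use one coordinate and two equally likely types, $1/2$ and $1/2+\varepsilon$. The SE mechanism that leaves all utilities zero is $\varepsilon$-DSIC. For small $c$, every mechanism in (a) or (b) gives the low type a mean quantity of at least $1/4$. It must then leave the high type a utility of at least $\varepsilon/4$, which proves both claims. ∎

The same rates occur with indivisible goods. The proof is in Appendix A.

**Corollary 1 (Auctions).** Consider $k$ items and additive bidders with item values in $[0,1]$ and independent finite priors. Every $\varepsilon$-BIC, interim IR auction can be made BIC and interim IR, without lowering expected welfare, at an expected revenue loss of $O(\rho_k(\varepsilon))$ per bidder. For all small $\varepsilon$, a loss of $\Omega(\rho_k(\varepsilon))$ is unavoidable in some instance with two bidders.

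### 5.4 Computational complexity

Once the $d$ savings of an agent are known, sorting them gives all the bonuses in $O(d\log d)$ operations. For an SE rule, each saving requires one evaluation of the original mechanism and of the other agents' values. In the Bayesian setting, given the interim values and payments, $\gamma$ and $q$ come from one $d\times d$ transportation problem. Algorithm 1 never uses the parametrization, so the broker need not know it.

## 6 Continuous type domains

We return to the minimum budget. Fix an SE rule $\phi$, an agent $i$ and the reports $v_{-i}$. We use the notation of Section 4 with the VCG reference, so $W(v)$ is the maximum welfare.

**Definition 4 (Sample).** A *$\delta$-sample* is a finite set $P\subseteq V$ with a map $\pi:V\to P$ such that, for all $v,w,w'\in V$ and $X\in\mathcal X$,

$$
|v(X)-(\pi v)(X)|\le\delta,\qquad \big|(w-w')(x_v)-(w-w')(x_{\pi v})\big|\le\delta.
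$$

A sample thus approximates each type and the option selected for it. Every $k$-parameter domain has a $\delta$-sample for every $\delta>0$. Indeed, by (1), the functions $\theta\mapsto v_\theta(X)$ are uniformly Lipschitz on a bounded set, so they form a totally bounded family modulo constants.

In a linear domain, $O(\delta^{-k})$ types suffice. Efficiency gives $\langle\Delta\theta,\Delta g\rangle\ge0$ for any two types and their selected options, so $|\Delta\theta|^2+|\Delta g|^2\le|\Delta\theta+\Delta g|^2$. It is therefore enough to take one type from each occupied cell of a grid of side $\delta/k$ in the variable $\theta+g(x_{v_\theta})$.

**Theorem 4 (Minimum budget from samples).**

(a) Let the domains be $k$-parameter with $k\le2$, let $\phi$ be SE, and let $\delta\le1/10$. Suppose that a $\delta$-sample is given for each $i$ and $v_{-i}$. Shortest paths on the samples, followed by Algorithm 1, give a mechanism that is exactly justified on the whole domain. At every profile, it pays each agent at most $O(\rho_k(\delta))$ more than any justified mechanism with the option rule $\phi$.

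(b) For $k\ge2$ and all small $\delta$, there are two environments that differ only in one agent's $k$-parameter domain and have a common $\delta$-sample, but whose minimum budgets at a sampled profile differ by $\Omega(\rho_k(\delta))$.

So the rate in (a) is optimal for $k=2$. For $k\ge3$, the sample alone does not determine the minimum budget up to a uniformly vanishing error.

*Proof.* (a) By (2), a saving $f$ gives DSIC and IR exactly when

$$
f(v)-f(w)\le D(v,w),\qquad f(v)\le W(v)\qquad\forall v,w. \tag{9}
$$

By [10, Theorems 3 and 4], shortest paths give the pointwise least DSIC and IR payments for a fixed SE rule on a finite domain. Equivalently, they give the pointwise largest solution $f^*$ of (9) on $P$. Define $f_0(v)=f^*(\pi v)-\delta$ on $V$.

We have $|W(v)-W(\pi v)|\le\delta$, so $f_0\le W$. The identity

$$
D(v,w)=W(v)-W(w)-(v-w)(x_w)
$$

and Definition 4 give

$$
|D(v,w)-D(\pi v,\pi w)|\le5\delta,\qquad D(v,\pi v)\le2\delta.
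$$

Thus the payment $q-f_0$ is IR and $5\delta$-DSIC. Theorem 1 makes it justified at a cost of at most $C_k\rho_k(5\delta)$. Since $f_0$ takes finitely many values, this repair is a finite computation.

If $f$ is any solution of (9) on $V$, its restriction to $P$ is at most $f^*$. Hence

$$
f(v)\le f(\pi v)+2\delta\le f_0(v)+3\delta.
$$

The total excess payment is at most $3\delta+C_k\rho_k(5\delta)=O(\rho_k(\delta))$.

(b) Again assume $k\le3$. Take the environment from the proof of Theorem 3 with $d=\infty$ and $\varepsilon=\delta^2/6$. Then $n\varepsilon=\Omega(\rho_k(\delta))$.

Let $P$ be a maximal $\sqrt{2\varepsilon}$-separated subset of $\Theta$ containing $\theta_N$. With $\pi$ a nearest-point map, it is a $\delta$-sample both of $\Theta$ and of itself. For distinct points of $P$, (5) gives $|f(\theta)-f(\theta')|\le|\theta-\theta'|^2$, so $f/2$ satisfies (9) on $P$.

The minimum budget at $\theta_N$ is therefore at most $-(n-2)\varepsilon/2$ when the domain is $P$. By (8), it is at least $-n\varepsilon/8$ when the domain is $\Theta$. The difference is at least $n\varepsilon/4$. ∎

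## 7 Conclusion

On $k$-parameter domains with at most $d$ types, making approximate truthfulness exact without losing welfare has worst-case cost $\Theta(\min\{d\varepsilon,\rho_k(\varepsilon)\})$ per agent. This holds for efficient mechanisms in dominant strategies, and for arbitrary mechanisms under independent finite priors. It lets the method of [10] handle any continuous domain with one or two parameters, given samples. It also shows that a uniform guarantee from samples needs further assumptions once there are three parameters.

The constant in the planar bound is large, and we have not tried to optimize it. Theorem 2 is proved for finite priors, and Theorem 4 takes the samples as given. In dominant strategies, we have not treated option rules that are not implementable, for which the options would have to change along with the payments.

## A Proof of Corollary 1

Additive valuations form a linear $k$-parameter domain, so Theorem 2 gives the upper bound.

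For the lower bound, make all items beyond the third worthless and ignore them. Give bidder 1 the types and prior from the proof of Theorem 3, with $d=\infty$ and error $\varepsilon'=\varepsilon/2$. Let bidder 2's item values be independent and uniform on a fine, evenly spaced grid in $(0,1)$ that avoids all coordinates of points of $\Theta$.

The efficient allocation is then unique. Bidder 1's vector of winning probabilities is $\theta+\xi(\theta)$, where $\xi\to0$ as the grid is refined.

Use this allocation, and set bidder 1's payments so that her interim utility is $|\theta|^2/2-f(\theta)\ge0$. By (5), her gain from misreporting is at most $\varepsilon'+o(1)$, which is at most $\varepsilon$ for a fine grid. For bidder 2, choose BIC and interim IR payments with the greatest expected revenue. They exist because this is a bounded linear program for which VCG is feasible.

Any BIC and interim IR auction with at least this expected welfare uses the same allocation. It therefore collects no more from bidder 2. The derivation of (8) applies to bidder 1, so for a fine grid her expected utility is at least $\mathbb E|\theta|^2/2-n\varepsilon'/4$. In the original auction it is at most $\mathbb E|\theta|^2/2-n\varepsilon'/2$. Expected revenue thus falls by at least $n\varepsilon'/4=\Omega(\rho_k(\varepsilon))$. ∎
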